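# Variance Reduction Beyond the 1/ε Barrier in Off-Policy TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced TD and TDC need about $\epsilon^{-1}$ samples to estimate the TD fixed point with mean squared error $\epsilon$, and known lower bounds appear to rule out anything better. We show that this barrier comes from randomness that the learner cannot see. Suppose that the environment is deterministic, or that a simulator reveals its random numbers. Then one off-policy trajectory of length $n$ gives error $\tilde O(N_n/n^2)$, where $N_n$ measures the number of distinct transitions in $n$ steps. The estimator sees features but never states. For every fixed finite MDP, its sample complexity is $\tilde O(\epsilon^{-1/2})$. For deterministic MDPs with $K$ actions and mixing rate $e^{-\lambda t}$, it is
$$\tilde O\big(\epsilon^{-\frac{\log K+\lambda}{\log K+2\lambda}}\big)$$
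regardless of the number of states, and this exponent is optimal. From i.i.d. samples, a learner with the same observations needs $\Omega(\epsilon^{-1})$ samples. We also obtain near-optimal rates for finite model classes and for smooth dynamics on continuous state spaces.

## 1 Introduction

Off-policy evaluation estimates the value function of a target policy from data collected by a behavior policy. With linear features, the usual estimand is the TD fixed point $\theta^*$. Gradient TD methods such as TDC [23] converge to it even when ordinary TD diverges.

Variance reduction was brought to these methods in the hope of lowering their sample complexity. Ma, Zhou and Zou [15] proposed variance-reduced TDC (VRTDC). Their main theorems give $O(\epsilon^{-1}\log\epsilon^{-1})$ for both i.i.d. and Markovian samples, which plain TDC also attains [9]. Their appendix derives a faster rate $\tilde O(\epsilon^{-3/5})$ for i.i.d. samples. That derivation treats the batch pseudo-gradient as conditionally unbiased, although the inner iterates depend on the batch. Mustafin, Olshevsky and Paschalidis [17] pointed out that no rate below $\epsilon^{-1}$ can hold in general.

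The lower bounds in this literature concern noise that is hidden from the learner. In many control tasks and games, however, the environment is deterministic and all randomness comes from the agent's own exploration. In simulated tasks, the environment's random numbers can also be recorded. TD, TDC and LSTD generally still have error of order $1/n$ on such problems. This leads to **the question of this paper:** when can variance reduction improve the exponent of the sample complexity, and by how much?

### 1.1 Our Contributions

We keep the solvability, boundedness and ergodicity assumptions of [15]. We add a parameter $\zeta\in[0,1]$, the probability that a step is altered by hidden noise. The value $\zeta=1$ imposes no restriction, and deterministic environments have $\zeta=0$.

For Markovian samples, we construct an estimator with error
$$\tilde O\big(\zeta/n+N_n/n^2\big),\qquad N_n=\sum_x\min\{1,n\mu(x)\},$$
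where $\mu$ is the stationary law of a transition (Theorem 4.1). The estimator does not know the number of states, and it cannot tell apart states that share a feature vector. Neither term can be removed (Theorem 5.1).

We then show that geometric ergodicity forces $N_n$ to be polynomially smaller than $n$ whenever each step has boundedly many outcomes. No smoothness is needed. For deterministic environments, our results give the following sample complexities.

| Environment | Samples from one trajectory |
|---|---|
| $K$ actions, any behavior policy, any number of states | $\tilde O(\epsilon^{-(\log K+\lambda)/(\log K+2\lambda)})$ |
| The same, with uniform behavior and $\lambda<\log K$ | $\tilde O(\epsilon^{-\log K/(\log K+\lambda)})$ |
| One of $2^k$ known models | $\tilde O(\sqrt{k/\epsilon})$ |
| $\beta$-smooth contractions of $[0,1]^D$, $2\beta\le D$ | $\tilde O(\epsilon^{-D/(D+2\beta)})$ |

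Each exponent is optimal in the sense of Theorem 5.1. For example, with eight equally likely actions and mixing rate $4^{-t}$, the minimax complexity is $\tilde\Theta(\epsilon^{-3/5})$.

For i.i.d. samples with $\zeta=0$, the rate $\tilde O(N_n/n^2)$ is attainable when states carry labels (Theorem 3.1). Without labels, $\Omega(\epsilon^{-1})$ samples are necessary (Theorem 3.2). A Markovian trajectory can therefore be quadratically more sample efficient than independent data.

These are results about sample complexity. The most general estimator takes exponential time. We give a polynomial-time version for labeled states and a simple reweighting for coalescing dynamics.

### 1.2 Related Work

**Finite-sample analysis of TD and TDC:** Bounds of order $\epsilon^{-1}$, up to logarithms, are known for TDC [9, 12, 15] and for variance-reduced TD [13, 17]. Minimax and instance-dependent lower bounds of that order appear in [12, 13, 16]. They use observation models with hidden sampling noise, so they do not conflict with our results. To our knowledge, the optimal exponents for visible noise were not known.

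**Control variates:** Our estimators are control-variate estimators. The closest constructions are approximating martingales [6] and doubly robust evaluation [8, 24]; see also [21]. It is known that an exact model removes the variance due to actions. Pavse et al. [22] correct the action-sampling error of batch TD, which makes a tabular deterministic problem exact once it is fully covered. Our bounds hold without coverage and without state labels. Treating a simulator as a deterministic function of its random numbers follows PEGASUS [18].

**Rates faster than Monte Carlo:** Combining approximation with sampling improves integration rates for smooth functions [2, 19], and our random-sign lower bound is Bakhvalov's argument [2]. Markov chain quasi-Monte Carlo [3] and rotor walks [7] change how the chain is driven. Our learner only observes it.

**Online prediction:** We use the halving algorithm [14] and coding by order of first appearance [20]. Our multiscale predictor is an elementary form of realizable online regression [1], for which entropy bounds appear in [5]. The argument linking mixing to $N_n$ starts from the counting bound for mixing times [11, Section 7.1].

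## 2 Preliminaries: Off-Policy Evaluation with Visible Randomness

### 2.1 Off-Policy TD Learning with Linear Function Approximation

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$, kernel $P$, reward $r(s,a,s')$ and discount $\gamma\in(0,1)$. Let $\pi_b$ and $\pi$ be the behavior and target policies, and put $\rho(s,a)=\pi(a|s)/\pi_b(a|s)$. One step from $s$ has law
$$\nu_s(a,s')=\pi_b(a|s)P(s'|s,a).$$
We write $\mu(s)$ for the stationary law of the behavior chain. A transition $x=(s,a,s')$ has stationary probability $\mu(x)=\mu(s)\nu_s(a,s')$.

Given features $\phi:\mathcal S\to\mathbb R^d$, define
$$A_x=\rho(s,a)\phi(s)(\gamma\phi(s')-\phi(s))^\top,\qquad b_x=\rho(s,a)r(x)\phi(s),\qquad h(x)=[A_x,b_x].$$
Let $\bar h=[A,b]=\mathbb E_\mu h$. The TD fixed point is $\theta^*=-A^{-1}b$.

**Assumption 2.1 (Solvability).** $A$ is invertible, and $\|\theta^*\|\le R$ for a known $R$.

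**Assumption 2.2 (Boundedness).** $\|\phi\|\le1$, $|r|\le r_{\max}$ and $\rho\le\rho_{\max}$. Hence $h$ has Frobenius norm at most $B:=\rho_{\max}(2+r_{\max})$.

**Assumption 2.3 (Geometric ergodicity).** For known $\kappa\ge1$ and $\lambda>0$, and all $t\ge0$,
$$\max_s d_{TV}\big(\mathbb P(s_t\in\cdot\mid s_0=s),\mu\big)\le\kappa e^{-\lambda t}.$$

For sample size $n\ge2$, put
$$H=\lceil\lambda^{-1}\log(\kappa n)\rceil,\qquad G=(1+R)^2\|A^{-1}\|^2B^2,\qquad N_n=\sum_x\min\{1,n\mu(x)\}.$$
We assume $n\ge2H$. Note that $1\le N_n\le n$, and that $N_n$ is at most the number of possible transitions. The letter $c$ denotes absolute constants. The notation $\tilde O$ hides logarithms and factors depending on $\kappa,\lambda,G$, but no further dependence on $|\mathcal S|$ or $d$.

Our algorithms improve the batch pseudo-gradient. They compute an estimate $\hat h=[\hat A,\hat b]$ and return
$$\hat\theta\in\arg\min_{\|\theta\|\le R}\|\hat A\theta+\hat b\|. \tag{1}$$
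Solving this convex problem uses no further samples.

### 2.2 Visible Randomness

**Assumption 2.4 (Seeds, with hidden-noise level $\zeta$).** Each step reveals a *seed* $U_t\in[0,1)$. Given the past, the law of $(U_t,a_t,s_{t+1})$ depends only on $s_t$. Under this law, $U_t$ is uniform, $(a_t,s_{t+1})\sim\nu_{s_t}$, and
$$(a_t,s_{t+1})=F(s_t,U_t)\quad\text{with probability at least }1-\zeta.$$
Here $F$ is an unknown map, and every level set of $F(s,\cdot)$ is an interval.

The assumption covers three situations.

1. **Deterministic environments.** Let $U_t$ be the uniform number from which the agent draws $a_t$ by inverting its distribution function. Then $\zeta=0$. If only the action probabilities were logged, draw $U_t$ uniformly from the interval of $a_t$. No extra information about the environment is needed.
2. **Simulators.** If the next state is also drawn by inversion from a visible uniform number, rescale that number into the interval of $a_t$. Then $\zeta=0$ for any finite MDP. This applies to the Garnet and Frozen Lake problems used in [15].
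3. **Hidden noise.** If every pair $(s,a)$ has a successor of probability at least $1-\zeta$, the agent's own seed gives level $\zeta$.

A *feature-only* learner observes $(U_t,a_t,\rho_t,r_t,\phi(s_t),\phi(s_{t+1}))$. It can therefore compute $h_t=h(x_t)$. A *labeled* learner also observes the names of $s_t$ and $s_{t+1}$.

## 3 Variance Reduction for I.I.D. Samples

In this section, each sample is one step from an independent state drawn from $\mu$.

### 3.1 Algorithm Design

Let $\zeta=0$ and let the learner be labeled. For each observed transition $x$, a *table* stores $h(x)$ and the smallest closed interval $I_x$ containing the seeds that produced $x$. A pair $(s,u)$ is *covered* if $u\in I_x$ for a stored transition $x$ leaving $s$. In that case the interval property shows that $u$ produces $x$.

> **Algorithm 1: Variance Reduction for I.I.D. Samples**
>
> 1. Build the table from the first $\lfloor n/2\rfloor$ samples.
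> 2. Set $g_0=0$. For $k=0,\dots,H$, compute
> $$g_{k+1}(s)=\sum_{\text{stored }x=(s,a,s')}|I_x|\,\big(h(x)+g_k(s')\big).$$
> 3. For each remaining sample $x=(s,a,s')$ with seed $U$, compute
> $$Y=\mathbf 1\{(s,U)\text{ not covered}\}\big(h(x)+g_H(s')\big)+g_{H+1}(s)-g_H(s).$$
> 4. Let $\hat h$ be the average of these values, and output (1).

The first term of $Y$ usually vanishes. The remaining difference is nearly constant in $s$, because the chain mixes.

### 3.2 Non-Asymptotic Convergence Analysis

**Theorem 3.1.** Let Assumptions 2.1–2.4 hold with $\zeta=0$. Algorithm 1 computes $\hat h$ in polynomial time, and
$$\mathbb E\|\hat\theta-\theta^*\|^2\le c\,GH^2\,\frac{N_n}{n^2}.$$

The labels are essential here.

**Theorem 3.2.** For every $n$, there are two deterministic MDPs with two actions, uniform policies, $\kappa=1$, $\lambda=\log2$, $G=O(1)$ and $O(\log n)$ states, with the following property. Every feature-only estimator based on $n$ i.i.d. samples has mean squared error at least $1/(128n)$ on one of them.

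## 4 Variance Reduction for Markovian Samples

We now observe one trajectory from an arbitrary initial state. The order of the samples will replace the labels.

### 4.1 Algorithm Design

We divide the trajectory into epochs of length $2H$. Before each epoch, a predictor guesses the average of $h_t$ over the second half of the epoch, as a function of the seeds to come. The mean of this guess can be computed without samples.

> **Algorithm 2: Variance Reduction for Markovian Samples**
>
> For $i=1,\dots,m=\lfloor n/(2H)\rfloor$:
>
> 1. From the earlier observations, choose a bounded predictor $\Psi_i:[0,1)^{2H}\to\mathbb R^{d\times(d+1)}$.
> 2. Observe $2H$ steps, with seed vector $U^{(i)}$. Let $Z_i$ be the average of $h_t$ over the last $H$ of them.
> 3. Set $Y_i=Z_i-\Psi_i(U^{(i)})+\int\Psi_i(u)\,du$.
>
> Set $\hat h=\frac1m\sum_iY_i$, and output (1).

Step 3 has the usual variance-reduced form. In VRTDC, the added term is a sample average, which brings back an error of order one over the batch size. Here it is an exact integral.

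**The table predictor** is for labeled learners. It starts from the current state and follows the table along the given seeds, emitting the stored values $h(x)$. From the first uncovered pair onward, it emits zero. It returns the average of its last $H$ emissions.

**The universal predictor** is for feature-only learners. Number the distinct values of $h_t$ in order of first appearance, and let $\iota_t\in\{1,\dots,n\}$ be the number of $h_t$. A *program* is a list of $k$ instructions, where $1\le k\le n$. Each instruction is a rule $(v,z^-,z^+,\iota,v')$ or an exception $(t,\iota,v')$, with integer entries in $[0,n^2]$.

A program starts at node $0$. At time $t$ it executes its first exception for $t$, if there is one. Otherwise it executes its first rule for which $v$ is the current node and $z^-\le\lfloor n^2U_t\rfloor\le z^+$. Executing an instruction prints $\iota$ and moves to $v'$. If no instruction applies, the program prints $0$ and stays.

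Give each program the weight $(2n^{16})^{-k}$. Before an epoch, keep the programs that have printed every $\iota_t$ correctly so far. For a seed vector $u$, each of them would print a word of length $2H$. Choose the word of largest total weight, breaking ties lexicographically. Replace its letters by the corresponding observed values of $h$, using zero for unknown letters. The average of the last $H$ values is $\Psi_i(u)$.

### 4.2 Non-Asymptotic Convergence Analysis

**Theorem 4.1.** Let Assumptions 2.1–2.4 hold. With the universal predictor, Algorithm 2 is feature-only and satisfies
$$\mathbb E\|\hat\theta-\theta^*\|^2\le c\,G\,\min\Big\{\frac Hn,\ \ H^2\log n\cdot\frac{N_n+H+\zeta n}{n^2}\Big\}.$$
If $\zeta=0$ and the learner is labeled, the table predictor gives the same bound and computes $\hat h$ in polynomial time.

The algorithm does not need to know $\zeta$ or $N_n$. On a fixed finite MDP with $\zeta=0$, it uses $\tilde O(\epsilon^{-1/2})$ samples. The same complexity holds uniformly over the MDPs of Theorem 3.2, by Corollary 4.2 below.

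To remove the dependence on the size of the MDP, define
$$\Lambda=\inf_{u>0}\frac1u\Big(\lambda+\max_s\log\sum_{y:\nu_s(y)>0}\nu_s(y)^{1-u}\Big),\qquad \alpha=\frac{\lambda}{\max\{\Lambda,\lambda\}}. \tag{2}$$
The quantity $\Lambda$ measures the entropy of one step. If every state has at most $K$ outcomes $(a,s')$, the choice $u=1$ gives $\Lambda\le\lambda+\log K$. If every $\nu_s$ is uniform on $K$ outcomes, then $\Lambda=\log K$.

**Corollary 4.2.** Under Assumption 2.3,
$$N_n\le16\kappa^2e^{3\lambda}(3+2\log_2n)\,n^{1-\alpha}.$$
Consequently, under the assumptions of Theorem 4.1, the sample complexity is
$$\tilde O\big(\zeta\epsilon^{-1}+\epsilon^{-1/(1+\alpha)}\big),$$
uniformly in the number of states.

The exponent approaches one when mixing is slow. Theorem 5.1 shows that this cannot be avoided. If the chain forgets its initial state under common actions, the same exponent is cheap to attain without labels.

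**Corollary 4.3.** Let Assumptions 2.1–2.3 hold. Suppose that the MDP is deterministic and that $\pi_b(\cdot|s)=p$ is known and independent of $s$. Suppose also that $t$ random actions send all states to the same state with probability at least $1-\kappa e^{-\lambda t}$. Then there are signed weights $w_t$, computable from the actions alone in $\tilde O(n)$ time, such that $\hat h=\sum_tw_th_t$ gives
$$\mathbb E\|\hat\theta-\theta^*\|^2=\tilde O(n^{-1-\alpha}).$$

The method also works when states never repeat. Allow a general state space. A *model* $M$ is a sequence of measurable maps $M_t(u_0,\dots,u_t)\in\mathbb R^{d\times(d+1)}$. For a class $\mathcal M$ of models, let $\mathcal N(\delta)$ be the smallest number of models needed to approximate every member within $\delta B$, uniformly over times and seeds.

**Theorem 4.4.** Let Assumptions 2.1 and 2.2 hold, and let each seed be uniform given the past. Suppose that $h_t=M_t(U_0,\dots,U_t)$ for some member $M$ of a known class $\mathcal M$. This member may depend on the initial state. Suppose also that
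$$\big\|\mathbb E[h_{t+k}\mid\mathcal F_t]-\bar h\big\|\le2B\kappa e^{-\lambda k}\qquad(t,k\ge0), \tag{3}$$
where $\mathcal F_t$ is the history before step $t$. For every integer $J\ge0$, there is a feature-only predictor with which Algorithm 2 satisfies
$$\mathbb E\|\hat\theta-\theta^*\|^2\le c\,G\Big[\frac{H^2}{n^2}\Big(1+\sum_{k=1}^J4^{-k}\log\mathcal N(2^{-k})\Big)+\frac{H\,4^{-J}}n\Big].$$
In particular, a finite class gives error at most $cGH^2(1+\log|\mathcal M|)/n^2$.

**Corollary 4.5.** Let Assumptions 2.1 and 2.2 hold with $\mathcal S=[0,1]^D$. Let the behavior policy be known and independent of the state, and let $\phi$ and $\pi$ be known Lipschitz functions. Suppose that action $a$ moves $s$ to $f_a(s)$ and pays $r_a(s)$. Assume that the unknown maps $f_a,r_a$ lie in a given Hölder ball of smoothness $\beta\ge1$, and that each $f_a$ is $e^{-\lambda}$-Lipschitz. Then a feature-only estimator has error
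$$\tilde O\big(n^{-1-\min\{1,\,2\beta/D\}}\big),$$
with constants depending on this class.

## 5 Lower Bounds

In this section $d=1$, $\phi\equiv1$, $\gamma=1/2$, $\pi=\pi_b$, $|r|\le1$ and $R=2$. Thus $\theta^*=2\,\mathbb E_\mu r$. The *risk* of a family of MDPs is the infimum, over labeled estimators that know the family, of the worst mean squared error. Except in part 3, the bounds hold both for i.i.d. samples and for a stationary trajectory. In parts 1–4 there is no hidden noise, and the members of each family differ only in their rewards.

**Theorem 5.1.**

1. **Every chain.** Let $Q$ be any finite ergodic chain, and put $N_n(Q)=\sum_{s,s'}\min\{1,n\mu(s)Q(s,s')\}$. There is a family of two-action MDPs with behavior chain $Q$ and $N_n\le2N_n(Q)$ whose risk is at least $N_n(Q)/(32n^2)$.
2. **The exponent.** Let $p$ be a distribution with full support on $K\ge2$ actions. Let $\Lambda$ be given by (2) with $\nu_s=p$, and suppose that $\Lambda>\lambda$. For every $\eta>0$ there are $\kappa,c'>0$ with the following property. For every $n$, some family of deterministic MDPs satisfying the hypotheses of Corollary 4.3 has risk at least
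$$c'\,n^{-1-\lambda/\Lambda-\eta}.$$
If $p$ is uniform and $Ke^{-\lambda}$ is an integer, this holds with $\kappa=1$ and $\eta=0$. For all $K\ge2$ and $\lambda>0$, some $p$ has $\Lambda=\lambda+\log K$.
3. **Mixing time and class size.** Let $\tau\ge1$ and let $k\ge1$ be an integer with $k\tau\le n$. There is a family of $2^k$ MDPs with $\kappa=1$, $\lambda=1/\tau$ and $N_n\le2k+1$ whose risk, on a trajectory from a fixed state, is at least $k\tau^2/(2n^2)$.
4. **Smooth dynamics.** In the setting of Corollary 4.5, with $2^D$ equally likely actions and $\lambda=\log2$, there is a family with risk $\Omega(n^{-1-2\beta/D})$.
5. **Hidden noise.** If $n\ge1/\zeta$, there is a pair of two-state MDPs of level $\zeta$ with risk at least $\zeta/(32n)$.

Part 1 matches Theorem 4.1 for each chain, up to logarithms and mixing factors. Part 3 shows that the quadratic dependence on the mixing time in the leading term is necessary.

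## 6 Conclusion

Variance reduction can improve the exponent of off-policy TD learning when the randomness driving the trajectory is visible. The optimal exponent is set by the ratio of the mixing rate to the entropy of a step. A trajectory attains it from features alone, while independent samples cannot. It remains open whether a polynomial-time feature-only estimator attains this exponent without coalescence.

## References

[1] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. NeurIPS, 2023.

[2] N. S. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in J. Complexity, 2015.

[3] S. Chen, J. Dick, A. Owen. Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. Ann. Statist., 2011.

[4] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

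[5] I. Doron-Arad, I. Mehalel, E. Mossel. Online realizable regression and applications for ReLU networks. Preprint, 2026.

[6] S. Henderson, P. Glynn. Approximating martingales for variance reduction in Markov process simulation. Math. Oper. Res., 2002.

[7] A. Holroyd, J. Propp. Rotor walks and Markov chains. Contemp. Math., 2010.

[8] N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.

[9] M. Kaledin, E. Moulines, A. Naumov, V. Tadic, H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. COLT, 2020.

[10] A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk, 1959.

[11] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[12] G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo, Y. Wei. High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001.

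[13] T. Li, G. Lan, A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. arXiv:2112.13109.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[15] S. Ma, Y. Zhou, S. Zou. Variance-reduced off-policy TDC learning: Non-asymptotic convergence analysis. NeurIPS, 2020. arXiv:2010.13272.

[16] W. Mou, A. Pananjady, M. Wainwright, P. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.

[17] A. Mustafin, A. Olshevsky, I. Paschalidis. Closing the gap between SVRG and TD-SVRG with gradient splitting. TMLR, 2024.

[18] A. Ng, M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. UAI, 2000.

[19] C. Oates, M. Girolami, N. Chopin. Control functionals for Monte Carlo integration. JRSS B, 2017.

[20] A. Orlitsky, N. Santhanam, J. Zhang. Universal compression of memoryless sources over unknown alphabets. IEEE Trans. Inf. Theory, 2004.

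[21] H.-R. Pan, B. Schölkopf. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357.

[22] B. Pavse, I. Durugkar, J. Hanna, P. Stone. Reducing sampling error in batch temporal difference learning. ICML, 2020.

[23] R. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.

[24] P. Thomas, E. Brunskill. Data-efficient off-policy policy evaluation for reinforcement learning. ICML, 2016.

# Appendix

## A Filtration and Additional Notations

Values of $h$ are measured in the Frobenius norm. Let $\mathcal F_t$ be generated by $s_0$ and by the seeds and transitions before time $t$. The seeds $U_t,U_{t+1},\dots$ are i.i.d. uniform and independent of $\mathcal F_t$. Write $\mathbb E_i$ for expectation given the history before epoch $i$, and put
$$D_i=Z_i-\Psi_i(U^{(i)}).$$
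Assumption 2.3 implies (3). Also $\kappa e^{-\lambda H}\le1/n$ and $n/(4H)\le m\le n/(2H)$. The supporting lemmas are proved in Appendix G.

## B Proof of Theorem 3.1

Condition on the table, and let $q$ be the probability that a fresh sample is not covered.

**Step 1: the estimate is unbiased.** The recursion for $g_k$ says that
$$g_{H+1}(s)=\mathbb E\big[\mathbf 1\{\text{covered}\}(h(x)+g_H(s'))\mid s\big].$$
Therefore $\mathbb EY=\mathbb E[h(x)+g_H(s')-g_H(s)]$. Both $s$ and $s'$ have law $\mu$, so $\mathbb EY=\bar h$.

**Step 2: its variance is of order $q$.** Run the true chain from $s$. Induction on $k$ gives
$$g_k(s)=\sum_{t<k}\mathbb E_s\big[h_t\,\mathbf 1\{\text{steps }0,\dots,t\text{ are covered}\}\big].$$
Hence $\|g_H\|\le HB$. Let $q(s)$ be the probability that one of the steps $0,\dots,H$ is not covered. By (3),
$$\|g_{H+1}(s)-g_H(s)-\bar h\|\le Bq(s)+2B/n.$$
Stationarity and a union bound give $\mathbb E_\mu q(s)^2\le\mathbb E_\mu q(s)\le(H+1)q$. It follows that
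$$\mathbb E\|Y-\bar h\|^2\le3B^2\big((H+1)^2q+(H+1)q+4/n^2\big).$$

**Step 3: the table covers most samples.** Let $J_x$ count the occurrences of $x$ among the first $n_1=\lfloor n/2\rfloor$ samples. Their seeds are independent and uniform on the interval of $x$. A fresh seed from that interval falls outside $I_x$ with probability at most $\min\{1,2/(J_x+1)\}$.

The binomial variable $J_x$ satisfies $\mathbb E[1/(J_x+1)]\le1/((n_1+1)\mu(x))$. Averaging over the table therefore gives
$$\mathbb Eq\le\sum_x\min\{\mu(x),4/n\}\le4N_n/n.$$

Given the table, $\hat h$ averages at least $n/2$ independent copies of $Y$. Thus $\mathbb E\|\hat h-\bar h\|^2\le cB^2H^2N_n/n^2$, and Lemma G.1 gives the claim. The recursion consists of $H+1$ passes over at most $n$ stored transitions. ∎

## C Proof of Theorem 4.1

**Proof Sketch.** Lemma G.2 reduces the claim to counting the epochs with $D_i\ne0$. We construct a short program that reproduces the whole observed trajectory, and then apply the halving argument.

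Both predictors satisfy $\|D_i\|\le2B$. If $W$ is the number of epochs with $D_i\neq0$, Lemmas G.1 and G.2 give
$$\mathbb E\|\hat\theta-\theta^*\|^2\le c\,G\,\frac{H^2\,\mathbb EW+1}{n^2}. \tag{4}$$
The bound $W\le m$ gives the first term of the minimum.

**Step 1: count the distinct transitions.** Let $T$ be the number of distinct transitions in the trajectory. The law of the trajectory from time $H$ onward is within $1/n$ of the stationary law in total variation. In a stationary run of at most $n$ steps, $x$ occurs with probability at most $\min\{1,n\mu(x)\}$. Hence
$$\mathbb ET\le H+N_n+1. \tag{5}$$

**Step 2: construct a correct program.** Put $z_t=\lfloor n^2U_t\rfloor$. Call a time $t$ *regular* if $(a_t,s_{t+1})=F(s_t,U_t)$ and no other time has the same value $z_t$. The number $E$ of irregular times satisfies $\mathbb EE\le\zeta n+1$.

Number the visited states in order of first visit, starting from zero, and use these numbers as nodes. For each irregular time $t$, include an exception that prints $\iota_t$ and moves to $s_{t+1}$. For each transition $x=(s,a,s')$ that occurs at a regular time, include a rule from $s$ to $s'$ that prints the number of $h(x)$. Its limits $z^-,z^+$ are the smallest and largest values of $z_t$ over the regular occurrences of $x$. The program has at most $\min\{n,T+E\}$ instructions.

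We check by induction that the program is at node $s_t$ at time $t$ and prints $\iota_t$. At an irregular time, the exception does this. At a regular time, the rule of $x_t$ applies. Suppose that the rule of a different transition $x'$ leaving $s_t$ also applies. Then $x'$ occurs at regular times $t',t''$ with $z_{t'}<z_t<z_{t''}$, so $U_{t'}<U_t<U_{t''}$. The level sets of $F(s_t,\cdot)$ are intervals, so $x_t=x'$, a contradiction.

**Step 3: count the mistakes.** There are at most $(n^2+1)^5+(n^2+1)^3\le n^{16}$ possible instructions. The total weight of all programs is therefore at most $\sum_{k\ge1}2^{-k}=1$.

If the chosen word differs from the true word of an epoch, the true word has no more weight than the chosen one. The surviving weight then falls by at least half. The program of Step 2 always survives, so this happens at most
$$(T+E)\log_2(2n^{16})\le17(T+E)\log_2n$$
times. This argument holds on each sample path, so it does not matter that the program was chosen in hindsight.

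If the chosen word is correct and no new value of $h$ appears in the epoch, then $D_i=0$. New values appear in at most $T$ epochs. Thus
$$W\le T+17(T+E)\log_2n.$$
Together with (4) and (5), this proves the bound for the universal predictor.

**Step 4: the table predictor.** Let $\zeta=0$. If $D_i\ne0$, some step of the epoch is not covered by the table at the start of that epoch. The steps before the first such step do not change the table. So the seed of that step lies outside the convex hull of all earlier seeds of the same transition.

Given all the transitions, the seeds are independent and uniform on their intervals. The $j$-th occurrence of a transition therefore falls outside this hull with probability at most $2/j$. Hence $\mathbb EW\le2(1+\log n)\,\mathbb ET$, and (4) and (5) apply again.

The integral of $\Psi_i$ is computed by propagating a distribution through the table for $2H$ steps, with probabilities $|I_x|$. This takes polynomial time. ∎

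## D Proof of Corollaries 4.2 and 4.3

Put $\Lambda_1=\max\{\Lambda,\lambda\}=\lambda/\alpha$, and let $\varphi(u)=\max_s\log\sum_y\nu_s(y)^{1-u}$.

**Proof of Corollary 4.2.**

**Step 1: most paths are likely.** For a path $\omega$ of $t$ transitions from a given state, let $\nu(\omega)$ be its probability. Call it *likely* if $\nu(\omega)\ge e^{-\Lambda_1t}$.

Iterated conditioning gives $\mathbb E\,\nu(\omega)^{-u}\le e^{t\varphi(u)}$. For any $\Lambda'>\Lambda_1$, choose $u>0$ with $\lambda+\varphi(u)\le u\Lambda'$. Markov's inequality gives $\mathbb P(\nu(\omega)<e^{-\Lambda't})\le e^{-\lambda t}$. Letting $\Lambda'$ decrease to $\Lambda_1$ yields
$$\mathbb P(\omega\text{ is not likely})\le e^{-\lambda t}. \tag{6}$$

**Step 2: some state is heavy.** Let $t_0=\lceil\lambda^{-1}\log(4\kappa)\rceil$. From a fixed state, there are at most $e^{\Lambda_1t_0}$ likely paths of length $t_0$. By (6) and Assumption 2.3, their endpoints have stationary mass at least $1-(1+\kappa)e^{-\lambda t_0}\ge1/2$. So some state $s^\circ$ has
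$$\mu(s^\circ)\ge c_0:=\tfrac12e^{-\Lambda_1t_0}.$$
Note that $c_0^{-\alpha}=2^\alpha e^{\lambda t_0}\le8\kappa e^\lambda$.

**Step 3: light transitions have little total mass.** Let $t\ge1$. By stationarity, the last transition $x$ of a likely path of length $t$ from $s^\circ$ has $\mu(x)\ge c_0e^{-\Lambda_1t}$. The law of the $t$-th transition from $s^\circ$ is within $\kappa e^{-\lambda(t-1)}$ of $\mu$. With (6), this gives
$$\mu\{x:\mu(x)<c_0e^{-\Lambda_1t}\}\le2\kappa e^{\lambda}e^{-\lambda t}.$$
The same inequality is trivial for integers $t\le0$.

Given $\delta>0$, take the largest integer $t$ with $\delta\le c_0e^{-\Lambda_1t}$. Then $e^{-\lambda(t+1)}<(\delta/c_0)^\alpha$, and so
$$\mu\{x:\mu(x)<\delta\}\le C_0\delta^\alpha,\qquad C_0=16\kappa^2e^{3\lambda}.$$

**Step 4: sum over scales.** Transitions with $\mu(x)<1/n$ contribute at most $C_0n^{1-\alpha}$ to $N_n$. For each integer $0\le j\le\log_2n$, the number of transitions with $2^j/n\le\mu(x)<2^{j+1}/n$ is at most
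$$C_0(2^{j+1}/n)^\alpha\cdot n/2^j\le2C_0n^{1-\alpha}.$$
Adding these bounds proves the estimate of $N_n$. Theorem 4.1 then gives error $\tilde O(\zeta/n+n^{-1-\alpha})$. ∎

**Proof of Corollary 4.3.** We may assume $n\ge8H$, since otherwise $\hat h=0$ satisfies the bound. Put
$$L=\Big\lfloor\Lambda_1^{-1}\log\frac n{4H\log n}\Big\rfloor .$$
Then $L\le H$ and $e^{-\lambda L}=\tilde O(n^{-\alpha})$. If $L<1$, then $n^\alpha=\tilde O(1)$, and Algorithm 2 with the zero predictor suffices.

Otherwise, call $(a_{t-L+1},\dots,a_t)$ the *context* at time $t$. For each context seen in the first half of the trajectory, store the first value of $h_t$ observed with it. Assign zero to unseen contexts. Run Algorithm 2 on the second half with the same $H$, predicting each $h_t$ by the stored value of its context. Since $L\le H$, the contexts that are used depend only on the seeds of the current epoch.

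A prediction is correct if the context was seen and its first $L-1$ actions send all states to one state. The first half contains at least $n/(4H)$ independent words of length $L$. A likely word has probability at least $4H\log n/n$, so it is unseen with probability at most $1/n$. By (6), each prediction is therefore wrong with probability at most
$$\kappa e^{-\lambda(L-1)}+e^{-\lambda L}+1/n=\tilde O(n^{-\alpha}).$$
Thus $\sum_i\mathbb E\|D_i\|^2=B^2\,\tilde O(n^{1-\alpha})$. Lemmas G.1 and G.2 give the error bound.

The integral of the predictor is the sum of the stored values, each weighted by the probability of its context. So $\hat h$ is a linear combination of the $h_t$. Its coefficients are found by sorting the contexts. ∎

## E Proof of Theorem 4.4 and Corollary 4.5

**Proof of Theorem 4.4.** Rescale so that $B=1$. For $1\le k\le J$, fix a $2^{-k}$-net of size $\mathcal N(2^{-k})$. For $k=0$, use the zero model alone. Given the past seeds and a seed vector $u$ for the next epoch, each model forecasts $Z_i$. Let $V_k$ contain the members of the $k$-th net whose forecasts have been within $2^{-k}$ of the observed value in all earlier epochs. Each $V_k$ stays nonempty.

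A *center* at scale $k$ is a forecast of a member of $V_k$ such that more than half of the members of $V_k$ have forecasts within $2\cdot2^{-k}$ of it. Let $y_k$ be the first center in a fixed order, if there is one. Take the largest $k^*\le J$ such that $y_0,\dots,y_{k^*}$ exist and
$$\|y_j-y_{j-1}\|\le9\cdot2^{-j}\qquad(1\le j\le k^*).$$
Set $\Psi_i(u)=y_{k^*}$. This predictor is bounded and measurable.

Now evaluate it at the true seeds. Say that scale $k$ *halves* if at most half of $V_k$ survives the epoch. Scale $0$ never halves.

If scale $k$ does not halve, more than half of the forecasts lie within $2^{-k}$ of $Z_i$. Any of these forecasts is a center, so $y_k$ exists. Two majorities intersect, so $\|y_k-Z_i\|\le3\cdot2^{-k}$.

Let $k_1$ be the first scale that halves, or $J+1$ if none does. For $1\le j<k_1$, the triangle inequality gives $\|y_j-y_{j-1}\|\le9\cdot2^{-j}$. Hence $k^*\ge k_1-1$, and
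$$\|D_i\|\le3\cdot2^{-(k_1-1)}+9\sum_{j\ge k_1}2^{-j}=24\cdot2^{-k_1}.$$
Scale $k$ halves at most $\log_2\mathcal N(2^{-k})$ times. Therefore
$$\sum_i\|D_i\|^2\le576\Big(\sum_{k=1}^J4^{-k}\log_2\mathcal N(2^{-k})+m\,4^{-J-1}\Big).$$
Lemmas G.1 and G.2 complete the proof. For a finite class, take $J=\lceil\log_2n\rceil$. ∎

**Proof of Corollary 4.5.** The maps $f_a,r_a$ and the initial state define a model. Two copies of the chain driven by the same actions approach each other at rate $e^{-\lambda t}$. Hence the stationary law exists and is unique. Since $h$ is Lipschitz in the states and the reward, (3) holds with a constant $\kappa$.

A Hölder ball of smoothness $\beta$ on $[0,1]^D$ has sup-norm $\delta$-nets of logarithmic size $O(\delta^{-D/\beta})$ [10]. Doubling the radius lets us choose the net among the admissible maps. If the maps and the initial state change by at most $\delta$, contraction shows that every state changes by at most $\delta/(1-e^{-\lambda})$. Every $h_t$ then changes by $O(\delta)$.

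Thus $\log\mathcal N(\delta)=O(\delta^{-D/\beta})$. Apply Theorem 4.4 with $J=\lceil(\beta/D)\log_2n\rceil$. The sum over scales is $O(n^{1-2\beta/D})$ if $2\beta<D$, and $O(\log n)$ otherwise. ∎

## F Proof of Theorems 3.2 and 5.1

All instances use the conventions of Section 5.

**Proof of Theorem 3.2.** Choose $L\ge2$ such that $\Delta=2^{-L}$ lies in $(1/(8\sqrt n),1/(4\sqrt n)]$. The states are $0,\dots,L$. One action moves every state to $0$, and the other moves $s$ to $\min\{s+1,L\}$. Copies driven by the same actions meet at the first reset, so Assumption 2.3 holds as stated. Also $\mu(j)=2^{-j-1}$ for $j<L$.

Take the rewards $\mathbf 1\{s=0\}$ and $\mathbf 1\{s\in\{0,L-1\}\}$. In a feature-only sample, the seed and action are independent of $s$, and the features and ratio are constant. The reward is Bernoulli with mean $1/2$ or $1/2+\Delta$. The divergence between the two data sets is at most $4n\Delta^2\le1/4$. Lemma G.4 gives error at least $\Delta^2/2\ge1/(128n)$. ∎

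**Proof of Theorem 5.1.**

**Part 1.** Define the behavior policy and kernel through
$$\nu_s(2,s')=\tfrac18\min\Big\{Q(s,s'),\frac1{n\mu(s)}\Big\},\qquad\nu_s(1,s')=Q(s,s')-\nu_s(2,s').$$
Generate each step by inversion from its seed. The behavior chain is $Q$, and $N_n\le2N_n(Q)$.

Each transition using action 2 has mass at most $1/(8n)$. Their total mass is $N_n(Q)/(8n)\ge1/(8n)$. Group them greedily, closing a group when its mass reaches $1/(8n)$, and merge any remainder into the last closed group. Every group then has mass between $1/(8n)$ and $3/(8n)$. Lemma G.3, applied to the indicators of the groups, gives risk at least
$$4\cdot\frac58\cdot\frac1{8n}\cdot\frac{N_n(Q)}{8n}\ge\frac{N_n(Q)}{32n^2}.$$

**Part 2.** *A tilted action distribution.* We first find $q$ with
$$D(q\|p)\le\lambda,\qquad\Lambda':=\sum_aq_a\log(1/p_a)\ge\Lambda.$$
Let $\varphi(u)=\log\sum_ap_a^{1-u}$, and let $q^u_a$ be proportional to $p_a^{1-u}$. Its cross-entropy with $p$ is $\varphi'(u)$, and $D(q^u\|p)=u\varphi'(u)-\varphi(u)$. This divergence is continuous and vanishes at $u=0$.

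If it equals $\lambda$ for some $u>0$, then $\varphi'(u)=(\lambda+\varphi(u))/u\ge\Lambda$, and we take $q=q^u$. Otherwise take the limit of $q^u$ as $u\to\infty$. Its divergence is at most $\lambda$, and its cross-entropy is
$$\log(1/\min_ap_a)=\lim_{u\to\infty}(\lambda+\varphi(u))/u\ge\Lambda.$$

*A set of words.* Choose empirical types $q_\ell\to q$ for words of length $\ell$. Each word of type $q_\ell$ has the same probability $w=e^{-\ell(\Lambda'+o(1))}$. Together they have probability at least $(\ell+1)^{-K}e^{-\ell D(q_\ell\|p)}$ [4, Theorem 11.1.4].

Let $\mathcal W$ be a largest set of these words with $p(\mathcal W)\le e^{-\lambda\ell}$. Either it is the whole type class, or $p(\mathcal W)>e^{-\lambda\ell}-w$. Since $\Lambda'>\lambda$, both cases give $p(\mathcal W)=e^{-\ell(\lambda+o(1))}$. Fix $\ell$ so large that
$$p(\mathcal W)=w^\xi\quad\text{with}\quad\xi\le\lambda/\Lambda+\eta.$$

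*The MDP.* Let $j$ be the smallest integer with $w^j\le1/(2n)$. Let $\mathcal L$ consist of all contiguous subwords of words in $\mathcal W^j$, including the empty word. Use $\mathcal L$ as the state space. Action $a$ moves $v$ to the longest suffix of $va$ that lies in $\mathcal L$.

The set $\mathcal L$ is closed under taking subwords. By induction, the state reached from $v$ under $a_1\cdots a_t$ is the longest suffix of $va_1\cdots a_t$ in $\mathcal L$. If $a_1\cdots a_t\notin\mathcal L$, this state does not depend on $v$.

A word of length $t$ in $\mathcal L$ contains, at one of $\ell$ offsets, at least $t/\ell-2$ consecutive blocks from $\mathcal W$. Hence
$$\mathbb P(a_1\cdots a_t\in\mathcal L)\le\ell e^{2\lambda\ell}e^{-\lambda t}.$$
This proves coalescence, and therefore Assumption 2.3, with $\kappa=\ell e^{2\lambda\ell}$. This constant does not depend on $n$. Discard any states of zero stationary mass.

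*The risk.* In stationarity, the state equals a given $v\in\mathcal W^j$ exactly when the last $j\ell$ actions spell $v$. So $\mu(v)=w^j$, which lies in $(w/(2n),1/(2n)]$. Apply Lemma G.3 to the indicators of these states. The risk is at least
$$2|\mathcal W|^jw^{2j}=2(w^j)^{1+\xi}\ge2\Big(\frac w{2n}\Big)^{1+\xi}.$$

*The special cases.* If $p$ is uniform and $Ke^{-\lambda}$ is an integer, take $\ell=1$ and let $\mathcal W$ contain $Ke^{-\lambda}$ letters. Then $\mathbb P(a_1\cdots a_t\in\mathcal L)\le e^{-\lambda t}$ and $\xi=\lambda/\log K$.

Finally, by continuity there is a $p$ with $\frac1K\sum_a\log(1/p_a)=\lambda+\log K$. Jensen's inequality gives
$$\varphi(u)\ge\log K+(u-1)(\lambda+\log K),$$
with equality at $u=1$. Hence $\Lambda=\lambda+\log K$.

**Part 3.** Use one action and states $0,\dots,k$. Put $\mu(j)=\tau/(2n)$ for $j\ge1$, and give the remaining mass to $0$. At each step, redraw the state from $\mu$ with probability $1/\tau$, and otherwise stay. Generate this kernel by inversion from the seed. The distance to stationarity is at most $(1-1/\tau)^t\le e^{-t/\tau}$.

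There are $k+1$ self-loops, and the other transitions have total mass at most $k/n$. So $N_n\le2k+1$. Starting from $0$, each state $j\ge1$ is visited with probability at most $n\mu(j)/\tau=1/2$. Lemma G.3, applied to the indicators of these states, gives $k\tau^2/(2n^2)$.

**Part 4.** Let $f_a(s)=(s+a)/2$ for $a\in\{0,1\}^D$. The stationary law is uniform. Divide the cube into $g^D$ equal cubes, where $g=\lceil(2n)^{1/D}\rceil$. In each cube, place a rescaled copy of a fixed nonnegative smooth bump, with height a small constant times $g^{-\beta}$.

Every signed sum of these bumps lies in the unit Hölder ball. Each bump has integral of order $g^{-\beta-D}$ and is unseen with probability at least $1/2$. Lemma G.3 gives risk of order at least $g^{-2\beta-D}\asymp n^{-1-2\beta/D}$.

**Part 5.** Use one action and states $0,1$. Let the next state be Bernoulli with parameter $q$, independently of the past and the seed, and let the reward equal the next state. Take $q=\zeta/2$ or $q=\zeta/2+\Delta$, where $\Delta=\frac14\sqrt{\zeta/n}\le\zeta/4$. Assumption 2.4 holds with $F$ always choosing state $0$.

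The data contain at most $2n$ independent Bernoulli variables. Their divergence is at most $2n\cdot4\Delta^2/\zeta=1/2$. Lemma G.4 gives risk at least $\Delta^2/2=\zeta/(32n)$. ∎

## G Supporting Lemmas

**Lemma G.1 (From moments to parameters).** The solution of (1) satisfies
$$\|\hat\theta-\theta^*\|\le2(1+R)\|A^{-1}\|\,\|\hat h-\bar h\|.$$

*Proof.* Put $\delta=(1+R)\|\hat h-\bar h\|$. On the ball of radius $R$, the vectors $A\theta+b$ and $\hat A\theta+\hat b$ differ by at most $\delta$. Since $\theta^*$ is feasible,
$$\|A(\hat\theta-\theta^*)\|\le\|\hat A\hat\theta+\hat b\|+\delta\le\|\hat A\theta^*+\hat b\|+\delta\le2\delta.\qquad∎$$

**Lemma G.2 (Epoch inequality).** Under (3), running Algorithm 2 for any number $m$ of epochs gives
$$\mathbb E\|\hat h-\bar h\|^2\le\frac2{m^2}\sum_{i=1}^m\mathbb E\|D_i\|^2+\frac{8B^2}{n^2}.$$

*Proof.* The predictor is fixed before the epoch, so $\mathbb E_i\Psi_i(U^{(i)})=\int\Psi_i$. Hence
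$$Y_i-\bar h=(D_i-\mathbb E_iD_i)+(\mathbb E_iZ_i-\bar h).$$
The first terms are martingale differences with second moments at most $\mathbb E\|D_i\|^2$. The average $Z_i$ starts $H$ steps into the epoch, so (3) bounds each second term by $2B/n$. Average over $i$ and use $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. ∎

**Lemma G.3 (Unseen signs).** In the setting of Section 5, let $\psi_1,\dots,\psi_k$ be functions of the transition, bounded by one, with disjoint supports $E_j$. The family of rewards $\sum_j\sigma_j\psi_j$, with $\sigma\in\{\pm1\}^k$, has risk at least
$$4\sum_j(\mathbb E_\mu\psi_j)^2\;\mathbb P(\text{no sample lies in }E_j).$$
For i.i.d. samples or a stationary trajectory, this probability is at least $1-n\mu(E_j)$.

*Proof.* Draw the signs independently and uniformly. The law of the transitions and seeds does not depend on them. Condition on the transitions, the seeds, the estimator's own randomness and the signs of the visited sets. The estimate is now fixed, while the other signs remain independent and uniform. So the conditional error is at least the conditional variance of $\theta^*=2\sum_j\sigma_j\mathbb E_\mu\psi_j$. Taking expectations proves the first claim. The second is a union bound. ∎

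**Lemma G.4 (Le Cam's two-point bound).** Suppose that two instances have fixed points $\theta_0,\theta_1$ and data laws with $D(P_1\|P_0)\le1/2$. Then every estimator has mean squared error at least $(\theta_0-\theta_1)^2/8$ on one of them. Moreover, $D(\mathrm{Ber}(q+\Delta)\|\mathrm{Ber}(q))\le\Delta^2/(q(1-q))$.

*Proof.* Pinsker's inequality gives $\int\min\{dP_0,dP_1\}\ge1/2$. Integrate
$$(\hat\theta-\theta_0)^2+(\hat\theta-\theta_1)^2\ge(\theta_0-\theta_1)^2/2$$
against this minimum. The two errors sum to at least $(\theta_0-\theta_1)^2/4$. The last claim bounds the divergence by the $\chi^2$ divergence. ∎
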